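# ON THE GLOBAL PRICE OF NONNEGATIVITY IN DENSITY ESTIMATION: TAILS AND QUARTIC ZEROS

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the least worst-case integrated variance of a nonnegative density estimator whose worst-case integrated squared bias is at most $h^{2\beta}$. Here $h$ is below a small multiple of the usual optimal bandwidth, and the estimator may have any form. For univariate densities in a large $L^2$ ball of smoothness $\beta\ge4$, with tails bounded by a multiple of $|x|^{-\alpha}$, $\alpha>1$, the answer is $(nh)^{-1}+n^{-5\gamma/4}h^{-\beta/2}$, where
$$\gamma=\min\{2\beta(2\alpha-1)/(2\alpha\beta+2\alpha-1),\ 9/5\}.$$
The second term is the price of nonnegativity. It is set by the tails unless $\beta>9$ and $\alpha>(10\beta-9)/(2\beta-18)$, when it is set by zeros of order four. With no condition on the tails we solve the same problem in every dimension, for every $\beta>2$. In both settings we deduce the best rate attainable by averaging nonnegative estimators from disjoint subsamples.

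*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Bias–variance trade-off, integrated squared error, nonnegativity, tail index, undersmoothing.

## 1. Introduction

A kernel estimator with a nonnegative kernel has bias of second order, however smooth the density may be. Many nonlinear devices reduce this bias while keeping the estimate nonnegative. They include Abramson's square root law [1], geometric extrapolation [14], shifts of location [12] and multiplicative correction [9]. Their theory is largely local. The uniform results of Giné and Sang [5], for example, concern bounded sets on which a pilot estimate stays away from zero.

Global behaviour can be very different. Hall [7] proved that the integrated squared bias of Abramson's ideal estimator is governed by the tails of the density once they decrease like $|x|^{-\alpha}$ with $\alpha\ge7/2$. Terrell and Scott [15] found a related effect for normal data. These results concern one construction. They leave open how closely the best nonnegative estimator can imitate a high-order kernel over the whole line, and which features of the density stand in its way.

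Risk alone cannot answer this, since taking the positive part of an estimator never increases its squared error; see also Gajek [4]. But taking the positive part changes the bias. This matters whenever one undersmooths, as one does before averaging estimates from separate subsamples [16]. We therefore treat bias and variance separately.

We obtain two results, both sharp up to logarithms. Section 2 gives the trade-off between integrated squared bias and integrated variance for univariate densities of smoothness at least four, for every tail index. Beyond a critical amount of undersmoothing, the best nonnegative estimator exchanges bias for variance at the rate of a second-order kernel. The critical amount depends on the tails, except for very smooth densities with light tails, where it depends on quartic zeros. Section 3 treats every dimension and every smoothness above two, with no tail condition. There the loss begins as soon as one undersmooths.

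The closest earlier work that we know is by Low [11] and Derumigny and Schmidt-Hieber [2], who bound bias–variance trade-offs without a sign constraint, and by Jacob and Thiery [8], who study the existence of exactly unbiased nonnegative estimators. Our lower bound uses densities with a double zero, as in Korovkin's theory of positive linear operators [10]. It also uses sparsely sampled bumps, which are familiar from minimax theory on unbounded domains [6]. Our univariate estimator chooses locally among no correction, a multiplicative correction in the spirit of [9], and a shift in the spirit of [12].

We now fix notation. Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a density $f$ on $\mathbb R^p$. Let $\beta>2$, let $\ell$ be the largest integer strictly less than $\beta$, and put
$$M(x)=\sup_{0<|y-x|\le1}\frac{|D^\ell f(y)-D^\ell f(x)|}{|y-x|^{\beta-\ell}}.$$
Write $\mathscr F$ for the class of densities with $\ell$ continuous derivatives and $\int M^2\le L^2$. For $p=1$ and integer $\beta$, the Hardy–Littlewood maximal theorem shows that $\mathscr F$ lies between two ordinary Sobolev balls. For $p=1$ and $1<\alpha<\infty$, let $\mathscr F_\alpha$ consist of those $f\in\mathscr F$ lying below the envelope $L(1+|x|)^{-\alpha}$. For $\alpha=\infty$, use the envelope $L\,I(|x|\le L)$.

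Throughout, $L$ is fixed and sufficiently large. Positive constants $c,C$ depend only on $\alpha,\beta,p,L$ and may change from line to line. For the class under discussion, define
$$B(\hat f)=\sup_f\int(E\hat f-f)^2,\qquad V(\hat f)=\sup_f\int\operatorname{var}\hat f,$$
$$V_n(h)=\inf\{V(\hat f):\ \hat f\ge0,\ B(\hat f)\le h^{2\beta}\}.\tag{1.1}$$
If negative values were allowed, a high-order kernel would meet the bias constraint with $V\le C(nh^p)^{-1}$.

Finally, suppose that $n=km$ observations are divided into $k$ blocks of size $m\ge2$. Block $j$ reports an estimate $T_j\ge0$, and the reports are averaged. Let $\mathrm{MISE}(k,m)$ be the minimax mean integrated squared error of such averages. Then
$$\tfrac12\inf_T\{B(T)+k^{-1}V(T)\}\le \mathrm{MISE}(k,m)\le\inf_T\{B(T)+k^{-1}V(T)\},\tag{1.2}$$
where $T\ge0$ is based on $m$ observations. For the first inequality, apply $T=k^{-1}\sum T_j$ to a single block. This has the same mean as the average of the reports, and at most $k$ times its variance.

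## 2. Tails and zeros in the univariate case

For the class $\mathscr F_\alpha$, put
$$\sigma=\frac{2\beta}{2-1/\alpha},\qquad \gamma=\min\Big(\frac{2\beta}{\sigma+1},\ \frac95\Big).\tag{2.1}$$
Note that $\beta\le\sigma\le2\beta$, so that $\gamma\ge2\beta/(2\beta+1)$.

**THEOREM 2.1.** *Let $p=1$, $\beta\ge4$ and $1<\alpha\le\infty$. For the class $\mathscr F_\alpha$ and all $0<h\le cn^{-1/(2\beta+1)}$,*
$$(\log h^{-1})^{-C}\le\frac{V_n(h)}{(nh)^{-1}+n^{-5\gamma/4}h^{-\beta/2}}\le(\log h^{-1})^{C}.$$

**COROLLARY 2.1.** *For the same class, up to constants and powers of $\log n$,*
$$\mathrm{MISE}(k,m)\ \text{ is of size }\ n^{-2\beta/(2\beta+1)}+m^{-\gamma}k^{-4/5}.$$

The corollary follows from (1.2) and the monotonicity of $V_m$, on applying the theorem with $h^{2\beta}$ equal to a small multiple of the stated rate.

REMARK 2.1. Up to logarithms, nonnegativity costs nothing precisely when $h\ge n^{-(5\gamma-4)/(2\beta-4)}$. For smaller $h$ the trade-off is $BV^4\approx n^{-5\gamma}$. A second-order kernel has $BV^4\approx n^{-4}$. Nonlinear methods thus improve the power of $n$, but not the power of $V$.

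REMARK 2.2. The square root law is designed for $\beta=4$. In that case a fourth-order kernel can be imitated down to bandwidth $n^{-(10\alpha-9)/(10\alpha-1)}$ and no further. This equals $n^{-11/19}$ for Cauchy tails, and tends to $n^{-1/9}$ as $\alpha\downarrow1$. The obstacle shared by all nonnegative estimators is therefore heavy tails, whereas the particular estimator of [7] is harmed by light ones.

REMARK 2.3. The exponent $9/5$ takes over when $\beta>9$ and $\alpha>(10\beta-9)/(2\beta-18)$. The role of quartic zeros can be explained informally. A quadratic zero can be located accurately from data some distance away, and most of the nearby bias can then be removed by shifting the kernel downhill. But $x^4$ is hard to distinguish from $x^4$ minus its tangent at any point within $n^{-1/5}$ of the origin. Every such point might be a zero of $f$.

REMARK 2.4. Our lower bounds apply in particular to estimators that integrate to one. The estimators giving our upper bounds need not integrate to one, and they use the parameters of the class. We do not determine the powers of the logarithms.

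The following inequality provides the lower bounds here and in Section 3.

**PROPOSITION 2.1.** *Let $\beta>2$. Take either the class $\mathscr F_\alpha$, with $p=1$ and $\gamma$ as in (2.1), or the class $\mathscr F$, with $p\ge1$ and $\gamma=2\beta/(2\beta+p)$. There is $\kappa_0>0$ such that every nonnegative estimator satisfies*
$$\kappa^{-4}B+\kappa^pV\ge c\,n^{-\gamma}(\log\kappa^{-1})^{-2p-2},\qquad0<\kappa\le\kappa_0 .$$

PROOF. Assume that $B$ and $V$ are finite. Put $J=\lceil(p+4)\log\kappa^{-1}\rceil$ and $q=p/2-1/J$.

(i) *A local inequality.* Consider a cell $x_0+s[0,1]^p$, a density $f_*$, and densities $f_z$, $z\in[0,1]^p$, which depend polynomially on $z$ and satisfy $f_z(x_0+sz)=0$. Let $\zeta$ range over complex vectors with $\max|\zeta_i|\le4$. Suppose that $\lambda\le f_*\le C\lambda$ and $|f_\zeta|\le C\lambda$ on the cell. Writing $R_z=f_z/f_*$, suppose also that
$$n\int\frac{|f_\zeta-f_*|^2}{f_*}\le C,\qquad n\int_{R_z\le1/2}f_*R_z^{-q}\le C.\tag{2.2}$$
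Fix $x$ in the cell and put $T=\hat f(x)$. Let $b_*$ and $b(z)$ be the biases of $T$ under $f_*$ and $f_z$. We claim that
$$\lambda^2\le CJ^{2p}\kappa^{-4}\Big\{b_*^2+\int_{[0,1]^p}b(z)^2dz\Big\}+C\kappa^p\operatorname{var}_*T.\tag{2.3}$$

Let $H=(E_*T^2)^{1/2}+\lambda$, and let $\Lambda_\zeta=\prod_i f_\zeta(X_i)/f_*(X_i)$. By (2.2), $E_*|\Lambda_\zeta|^2\le C$. Hence the polynomial $b(\zeta)=E_*(T\Lambda_\zeta)-f_\zeta(x)$ is bounded by $CH$. By Cauchy's estimates, truncating it to degree less than $J$ in each variable changes it by at most $C4^{-J}H$ on $[0,1]^p$. Expansion in Legendre polynomials bounds the supremum of the truncation by $J^p$ times its $L^2$ norm. Therefore
$$\sup_z|b(z)|\le J^p\|b\|_2+C\kappa^{p+4}H.\tag{2.4}$$

Now take $z$ with $x=x_0+sz$, so that $E_zT=b(z)$. We have
$$R^{-q}-1+q(R-1)\le C(R-1)^2+R^{-q}I(R\le1/2),$$
so (2.2) gives $E_*\Lambda_z^{-q}\le C$. Thus $P_*(\Lambda_z\le\kappa^2)\le C\kappa^{2q}\le C\kappa^p$. Since $T\ge0$,
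$$\lambda-|b_*|\le E_*T\le\kappa^{-2}E_*(T\Lambda_z)+E_*\{TI(\Lambda_z\le\kappa^2)\}\le\kappa^{-2}b(z)+C\kappa^{p/2}H.$$
Insert (2.4), square, and use $H^2\le C(\operatorname{var}_*T+b_*^2+\lambda^2)$. For small $\kappa_0$ this gives (2.3).

Fix a smooth density $f_0$ with compact support in $\{x_1<-1\}$. Fix also a smooth $\psi$ with values in $[0,1]$, supported in $(-1,2)^p$ and equal to one on $[0,1]^p$. Each function constructed below is completed to a density by adding a multiple of $f_0$. When the constant $c_0$ below is small, that multiple is at least $3/4$.

(ii) *Tails.* For the class $\mathscr F$, take $\sigma=2\beta$. Put
$$s=(nJ)^{-1/(\sigma+p)},\qquad\lambda=c_0s^\sigma,\qquad Y=s^{2\beta-2\sigma}\ge1.$$
Take a cubic array of $N\asymp Ys^{-p}$ points $x_j$ in the positive orthant, with spacing $3s$ and a corner at the origin. At $x_j$, writing $y=(x-x_j)/s$, place either the bump $\lambda\psi(y)$ (state $*$) or the bump $\lambda\psi(y)\sum_i(y_i-z_i)^2$ (state $z$).

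The bumps have total mass at most $CY\lambda\le Cc_0$. For their sum, $\int M^2\le CY\lambda^2s^{-2\beta}=Cc_0^2$. In the case of $\mathscr F_\alpha$ we have $Y=s^{-\sigma/\alpha}$, so the envelope is respected. All the resulting densities therefore belong to the class.

Fix the states of all bumps but one. Changing that bump alters the multiple of $f_0$ by $O(\lambda s^p)$. On the bump, $R_z=|y-z|^2$, and $\int\psi(y)|y-z|^{-2q}dy\le CJ$. Since $nJ\lambda s^p\le1$, (2.2) holds.

Choose the states independently, each being $*$ with probability $1/2$ and otherwise uniform on $[0,1]^p$. Average (2.3) over the states and integrate it over all the cells. The result is
$$c(nJ)^{-2\beta/(\sigma+p)}\le Ns^p\lambda^2\le CJ^{2p}\kappa^{-4}B+C\kappa^pV.$$

(iii) *A quartic zero.* Let $p=1$, $s=(nJ)^{-1/5}$ and $\lambda=c_0s^4$. Use the single cell $[s,2s]$. With $u=1+z$, put
$$P_*(y)=y^4+1,\qquad P_z(y)=y^4-4u^3y+3u^4=(y-u)^2\{(y+u)^2+2u^2\}.$$
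Complete $\lambda\psi(x)P_*(x/s)$ and $\lambda\psi(x)P_z(x/s)$ to densities $f_*$ and $f_z$. These lie in $\mathscr F_\alpha$, because the polynomials in $x$ have coefficients $O(c_0)$.

We have $|P_\zeta-P_*|\le C(1+|y|)$, and $(1+|y|)^2/(1+y^4)$ is integrable. The multiple of $f_0$ changes by $O(\lambda/s)$. So the first integral in (2.2) is at most $C(\lambda s+\lambda^2s^{-2})\le Cs^5$. Also $R_z\le1/2$ only for bounded $y=x/s$, and there $R_z\ge c(y-u)^2$. So the second integral is at most $CJs^5$.

Thus (2.2) holds. Integrating (2.3) over the cell gives the last display of (ii) with $s\lambda^2=c_0^2(nJ)^{-9/5}$ on the left. □

PROOF OF THE LOWER BOUND IN THEOREM 2.1. Let $B\le h^{2\beta}$. The term $(nh)^{-1}$ comes from a standard information argument. Take $N$ orthonormal, disjointly supported, rescaled copies $\phi_j$ of a smooth function with integral zero. Give them width of order $1/N$ and place them in an interval where $f_0\ge c$. With $\lambda=cN^{-\beta-1/2}$, the densities $f_0+\sum\theta_j\phi_j$, $\theta\in[0,\lambda]^N$, lie in the class.

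Let $\hat\theta_j=\int(\hat f-f_0)\phi_j$ have bias $b_j(\theta_j)$, the other coordinates being fixed. The Cramér–Rao inequality gives $(\partial E\hat\theta_j/\partial\theta_j)^2\le Cn\operatorname{var}\hat\theta_j$, whence
$$\lambda^2\le3b_j(0)^2+3b_j(\lambda)^2+Cn\lambda\int_0^\lambda\operatorname{var}\hat\theta_j\,d\theta_j .$$
Let the $\theta_j$ be independent, each equally likely to be $0$, $\lambda$ or uniform on $[0,\lambda]$. Averaging and using Bessel's inequality, we get $N\lambda^2\le CB+Cn\lambda^2V$. Taking $N$ to be a small multiple of $1/h$ yields $V\ge c(nh)^{-1}$.

For the other term put $\kappa=(h^{2\beta}n^\gamma)^{1/4}(\log h^{-1})^{C}$, with $C$ large. If $\kappa\le\kappa_0$, Proposition 2.1 gives the required bound. Otherwise that term is at most $n^{-\gamma}$ times a power of $\log h^{-1}$, and $n^{-\gamma}\le(nh)^{-1}$. □

For the upper bound we need some properties of $f\in\mathscr F_\alpha$. Put
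$$a_d(x)=\frac1{2d}\int_{x-d}^{x+d}f,\qquad M_d(x)=\inf_{|y-x|\le d}M(y).$$
If $K\ge1$ and $(K+1)d\le1$, there is a Taylor polynomial $P$ of degree $\ell$ such that, on $[x-Kd,x+Kd]$ and for $0\le j\le\ell$,
$$|(f-P)^{(j)}|\le C_KM_d(x)d^{\beta-j},\qquad|f^{(j)}|\le C_Kd^{-j}\{a_{d/2}(x)+M_d(x)d^\beta\}.\tag{2.5}$$
The second bound follows from the first by equivalence of norms on polynomials.

Let $F(x)\le L$ be the supremum of the envelope over $[x-1,x+1]$. The sets $\{F\ge\lambda\}$ are intervals, and
$$|\{F\ge\lambda\}|\le C\lambda^{-1/\alpha},\qquad\int\min(F,\lambda)\le C\lambda^{1-1/\alpha}.\tag{2.6}$$
The next lemma counts approximate zeros of orders two and four.

**LEMMA 2.1.** *Let $j\in\{2,4\}$, $\beta>j+\frac12$, $K\ge1$ and $u,d>0$. Put $\rho=\min(1,u^{1/(\sigma-j)})$ and $N=\rho^{2\beta-2j-1}u^{-2}$. Then*
$$G=\{y:\ f(y)\le Kud^j,\ |f^{(j)}(y)|\ge u/K\}$$
*can be covered by at most $C_KN$ intervals of length $d$.*

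PROOF. Constants here may depend on $K$. Partition the line into intervals of length $\rho$. Call an interval $I$ bad if $|I|^{\beta-j}\inf_IM>cu$, with $c$ small, and bisect bad intervals repeatedly. At most $Cl^{2\beta-2j-1}u^{-2}$ intervals of length $l$ are bad. So the process stops, having created at most $CN$ new intervals.

On an interval that is not bad, $f^{(j)}$ is within $u/(4K)$ of a polynomial of bounded degree. There $G$ lies in boundedly many subintervals on which $|f^{(j)}|\ge u/(2K)$. By the mean value theorem for divided differences, such a subinterval cannot contain $j+1$ points of $G$ at mutual distances above $Cd$. Hence each final interval requires boundedly many covering intervals.

It remains to count the original intervals that are not bad and meet $G$. On these, equivalence of norms gives $\sup f\ge c'u\rho^j$. If $u\le1$, then $u\rho^j=\rho^\sigma$, and (2.6) bounds their number by $C\rho^{-1-\sigma/\alpha}=CN$. If $u>1$, there are none unless $u\le C$, and then there are at most $C\le C'N$. □

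PROOF OF THE UPPER BOUND IN THEOREM 2.1.

(i) *Notation.* Let $J=\lceil C_0\log h^{-1}\rceil$. Form $J+3$ disjoint groups of $n_1=\lfloor n/(J+3)\rfloor$ observations: a pilot group, a main group, and groups numbered $0,\dots,J$. Put $\nu=n_1/J$.

If $\nu$ is below a large constant, then $n\le CJ^2$, and the uniform kernel with bandwidth $ch^{\beta/2}$ suffices by (2.5). So assume that $\nu$ is large. Define
$$\tau_d=(\nu d)^{-1},\qquad s=\nu^{-1/(\sigma+1)},\qquad A=\nu^{-\gamma}=\max(s^{2\beta},\nu^{-9/5}),$$
$$\kappa=\min\{1,(h^{2\beta}/A)^{1/4}\},\qquad V^*=(\nu h)^{-1}+A^{5/4}h^{-\beta/2}.$$
Then $\tau_s=s^\sigma$ and $\tau_s^{2-1/\alpha}=s^{2\beta}$. Since $h\le\nu^{-1/(2\beta+1)}$,
$$\kappa^4A\le h^{2\beta},\qquad\max(A/\kappa,\ \nu^{-5/3},\ h^{2\beta})\le V^*.\tag{2.7}$$
We shall construct $\hat f\ge0$ with $B\le CJ^2h^{2\beta}$ and $V\le CJ^2V^*$. Dividing $h$ by a power of $\log h^{-1}$ then proves the theorem.

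Let $\mathscr D$ be the set of numbers $s2^j$, $j\in\mathbb Z$, in $[(8L\nu)^{-1},1/2]$. It has $O(J)$ elements. The interval $\mathscr X=\{F\ge\tau_s\}$ has length at most $Cs^{-\sigma/\alpha}\le Ch^{-2\beta}$.

(ii) *Two corrections.* Let $\Phi$ be a smooth kernel supported in $[-\frac12,\frac12]$ that reproduces polynomials of degree $\ell$, and write $\Phi_d=d^{-1}\Phi(\cdot/d)$. For $0<\eta\le d$, put $\varepsilon=\eta/d$ and
$$g_0(x)=\frac1\eta\int_{-\eta/2}^{\eta/2}f(x+y)\,dy,\qquad g_1(x)=\frac1\eta\int_{-\eta/2}^{\eta/2}\operatorname{sgn}(y)f(x+y)\,dy,$$
$$g_2=g_0-f,\qquad v_j=\Phi_d*g_j\quad(j=0,1,2).$$
Note that $|g_j(x)|\le\eta^j\sup_{|y-x|\le\eta/2}|f^{(j)}(y)|$. Also, $g_1$ is $\eta/4$ times the convolution of $f'$ with the triangular density on $[-\eta/2,\eta/2]$.

Each $v_j(x)$ is the expectation of a function of $X_1$ that is supported in $[x-d,x+d]$ and bounded by $C\varepsilon^j/d$. From this and (2.5),
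$$|v_2|\le C\varepsilon^2a_d,\qquad|g_j-v_j|\le C\varepsilon^jM_d\,d^\beta.\tag{2.8}$$
Hats will denote the corresponding sample means from one group. With $\bar a_d=\max(a_d,\tau_d)$, Bernstein's inequality gives
$$P\{|\hat v_j-v_j|>y\,\varepsilon^j(\bar a_d\tau_d)^{1/2}\}\le2e^{-cJ\min(y,y^2)},\qquad y>0.\tag{2.9}$$
The same bound, with $j=0$, holds for $\hat a_d$.

Compute $\hat g_0$ and $\hat g_1$ from the main group, and call $\hat g_0$ the *plain estimator*. Let $[\,\cdot\,]$ denote truncation to $[-\frac12,\frac12]$. Given $i\in\{0,1\}$ and a number $\tilde v\ne0$, compute $U_0=[\hat v_2/\tilde v]$ from group $0$, and $U_j=[1-\hat v_i/\tilde v]$ from group $j\ge1$. The *corrected estimator of type $i$* is
$$\hat g_0-W\hat g_i,\qquad W=U_0\Big(1+\sum_{j=1}^JU_1\cdots U_j\Big).$$
Since $|W|\le1$ and $|\hat g_i|\le\hat g_0$, it always lies in $[0,2\hat g_0]$. Suppose that
$$|v_i-\tilde v|\le|\tilde v|/4,\qquad|v_2|\le|\tilde v|/4,\qquad\varepsilon^i(\bar a_d\tau_d)^{1/2}\le C|\tilde v|.\tag{2.10}$$
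By (2.9), truncation changes each mean by $O(e^{-cJ})$. Independence and the geometric series give $EW=v_2/v_i+O(e^{-cJ})$. Apart from a term $O(g_0e^{-cJ})$, which is negligible for large $C_0$, the bias is therefore
$$g_2-\frac{v_2}{v_i}\,g_i=(g_2-v_2)+\frac{v_2}{v_i}(v_i-g_i).\tag{2.11}$$

(iii) *The estimator.* At each $x$ apply the following rules, making all tests with the pilot group. The constant $K_2$ is specified in step (v). The constants $c_1$ and $\delta$ are then chosen small, and $C_0$ is chosen last.

*Rule A.* If $x\notin\mathscr X$ or $\hat a_s<\tau_s$, use the plain estimator with $\eta=\kappa s$.

Otherwise let $w\le s$ be the least $d\in\mathscr D$ with $\hat a_d\ge\tau_d$. Every larger $d$ satisfies the same inequality, since $d\hat a_d$ is nondecreasing.

*Rule B.* For $d\in\mathscr D$ with $w\le d\le\max(w,h)$, put $\eta=c_1\min(d,h^{\beta/2}d^{1-\beta/2})$. Call $d$ *flat* if $|\hat v_0-\hat a_d|\le\hat a_d/8$. If some such $d$ is flat, take the largest, and use the correction of type $0$ with $\tilde v=\hat a_d$.

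*Rule C.* If none is flat, put
$$\tau=\tau_w,\quad u=\tau/w^2,\quad\rho=\min(1,u^{1/(\sigma-2)}),\quad t=(\rho^{2\beta-5}w^3)^{1/(2\beta-2)},\quad\xi_d=(w^3/d)^{1/2}.$$
If $\beta\le5$, use the plain estimator with $\eta=\kappa w$. If $\beta>5$, inspect $d=w,2w,\dots$ in turn, with
$$\eta=c_1\min\{\xi_d,\ (h^{2\beta}\xi_d\,d^{3-2\beta})^{1/4}\},$$
and stop as soon as one of the following occurs.

- (C1) Either $d>t$ or $\hat a_d>K_2ud^2$. Use the plain estimator with bandwidth $\kappa w$.
- (C2) Condition (C1) fails and $|\hat v_1|\ge u\eta\xi_d$. Use the correction of type $1$ with $\tilde v=\hat v_1$.

Here $s\le\rho\le1$ and $w\le t\le\rho$. Also $t\le s^{3/(2\beta-2)}$, so all the scales inspected are small.

Call the pilot *accurate at $x$* if none of the deviations in (2.9) occurs with $y=\delta$, for any of the $O(J^2)$ pairs $(d,\eta)$ that can arise. The probability of inaccuracy is $O(J^2e^{-cJ})$. All bandwidths exceed a fixed power of $h$, and the pilot is used only on $\mathscr X$. For large $C_0$, inaccuracy therefore contributes $O(h^{2\beta})$ to $B$ and $V$.

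From now on we condition on a pilot that is accurate at $x$. Accuracy has the following consequences.

- If $\hat a_d\ge\tau_d$, then $\hat a_d/2\le a_d\le\bar a_d\le2\hat a_d$.
- If $\hat a_d\le y$ and $y\ge\tau_d$, then $\bar a_d\le2y$.
- The least scale in $\mathscr D$ has $\tau_d>4L$, so it is not $w$. Hence $a_{w/2}\le4\tau_w$.
- If a scale $d$ examined in Rule B is not flat, then $|v_0-a_d|\ge\bar a_d/32$. Both kernels involved have integral one, so the oscillation of $f$ on $[x-d,x+d]$ is at least $c_2\bar a_d$, where $c_2$ depends only on $\Phi$.

Condition (2.10) holds whenever a correction is used. Under Rule B this follows from (2.8) and $\varepsilon\le c_1$. Under (C2) we have $\bar a_d\le2K_2ud^2$. Hence $\varepsilon(\bar a_d\tau_d)^{1/2}\le(2K_2)^{1/2}u\eta\xi_d$ and $|v_2|\le Cu\eta^2\le Cc_1u\eta\xi_d$, which gives (2.10).

In all cases, with $\eta$ the bandwidth finally used,
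$$\text{the conditional variance is at most }Cg_0/(\nu\eta).\tag{2.12}$$
For the plain estimator this is clear. For type $1$, bound the variance by $4E\hat g_0^2$ and use $g_0\le a_{w/2}w/\eta\le4/(\nu\eta)$. For type $0$, the variance is at most $4\operatorname{var}\hat g_0+g_0^2\operatorname{var}W$. Since $|\partial W/\partial U_j|\le2^{1-j}$, we have $\operatorname{var}W\le C\max_j\operatorname{var}U_j\le C/(n_1d\bar a_d)$. Now use $g_0\le2a_dd/\eta$.

There are $O(J^2)$ possible outcomes, each consisting of a rule and values of $w$ and $d$. For each outcome we bound the conditional squared bias and conditional variance by nonrandom functions of $x$ with integrals $O(h^{2\beta})$ and $O(V^*)$. This suffices, because the variance of the conditional mean is at most the expected conditional squared bias.

(iv) *Rules A and B.* Under Rule A, $a_s\le\min(F,2\tau_s)$, and the bias is at most $C\kappa^2(a_s+Ms^\beta)$. By (2.6) its square integrates to at most $C\kappa^4s^{2\beta}$. The variance is at most $C\kappa^{-1}\tau_s\min(F,\tau_s)$ outside $\mathscr X$, and at most $C\kappa^{-1}(\tau_s^2+M^2s^{2\beta})$ inside. Its integral is at most $Cs^{2\beta}/\kappa$. Both bounds suffice, by (2.7).

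Under Rule B, (2.8) and (2.11) bound the bias by $C\eta^2d^{\beta-2}M\le Ch^\beta M$. For the variance there are three cases.

*Case $d>h$.* Here $d=w$, $x\in\{F\ge\tau_d/2\}$ and $g_0\le C(\tau_d+Md^\beta)$. Since $d^\beta\le s^\beta\le\tau_d^{1-1/(2\alpha)}$, the Cauchy–Schwarz inequality bounds the integral of this majorant over that set by $C\tau_d^{1-1/\alpha}$. The contribution of (2.12) is thus at most $C\tau_d^{2-1/\alpha}(d/h)^{\beta/2}$. Because $\beta\ge4$, this is nondecreasing in $d$. At $d=s$ it is $Cs^{5\beta/2}h^{-\beta/2}\le CV^*$.

*Case $h/2<d\le h$.* Since $\int g_0=1$, the contribution is at most $C/(\nu h)$.

*Case $d\le h/2$.* The scale $2d$ is not flat, so $g_0\le Ca_{2d}\le C\int_{x-2d}^{x+2d}|f'|$. The contribution is at most $C\nu^{-1}\int|f'|$, the integral being over an interval of length $Ch^{-2\beta}$. By (2.5), $|f'|\le Ch^{-1}(a_{h/2}+Mh^\beta)$. Hence that integral is at most $C/h$.

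(v) *The set on which Rule C is used.* Fix $w$. Rule C is used only on the set $E$ of points $x$ at which $a_{w/2}\le4\tau$ and the oscillation of $f$ on $[x-w,x+w]$ is at least $c_2\tau$. For $d\ge w$, put
$$R_d=\{x:\ M_d(x)d^{\beta-2}>c_3u\},$$
where $c_3\le1$ is a small constant. Chebyshev's inequality gives
$$\tau^2|R_d|\le Cw^4d^{2\beta-4}.\tag{2.13}$$

Let $x\in E\setminus R_d$. By (2.5), $f''$ is within $C_Ku$ of a polynomial on $[x-Kw,x+Kw]$. Integrating twice and using $a_{w/2}\le4\tau$, we obtain $f\le C_K\tau$ and $|f''|\le C_Ku$ on that interval. Let $C_1$ be this constant for $K=1$, and set $K_2=4C_1+2$.

At some point of $[x-w,x+w]$ we have $|f'|\ge c_2\tau/(2w)$. The tangent there falls to $-C_1\tau$ or lower within distance $4C_1w/c_2$. Since $f\ge0$, there is a point $y$ with
$$|y-x|\le K_1w,\qquad f(y)\le K_1\tau,\qquad f''(y)\ge u/K_1.\tag{2.14}$$
The constants $C_1$ and $K_1\ge1$ do not depend on $c_1$, $c_3$ or $\delta$. By Lemma 2.1, $E\setminus R_d$ is covered by $C\rho^{2\beta-5}u^{-2}$ intervals of length $w$.

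Put $Z_w=E\setminus R_w$. When $\beta>5$ and $d>w$, let $Z_d$ consist of the points of $E\setminus R_d$ at which
$$a_{d/2}\le K_2ud^2\quad\text{and}\quad|v_1|\le2u\eta\xi_{d/2},$$
where $v_1$ and $\eta$ are those of the inspection at scale $d/2$. If the search reaches $d$, then $x\in Z_d\cup R_d$. We claim that
$$|Z_d\cap I|\le C\xi_d\quad\text{for every interval $I$ of length }d.\tag{2.15}$$

This is trivial when $d/w$ is bounded, so let $d/w$ be large and $x\in Z_d$. By (2.5), $|f'''|\le Cu/d$ within distance $d$ of $x$. Together with (2.14), this gives $f''\ge u/(2K_1)$ within distance $2c'd$ of $x$, for a small constant $c'$. On that interval, $|\Phi_{d/2}*f''-f''|\le Cc_3u$. Now $\eta\le w\le c'd$, and $v_1'$ is $\eta/4$ times a triangular average of $\Phi_{d/2}*f''$. For small $c_3$ it follows that $v_1'\ge\eta u/(16K_1)$ within distance $c'd$ of $x$. That neighbourhood therefore meets $Z_d$ in measure at most $C\xi_d$, which proves (2.15).

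Combining (2.15) with the covering, we obtain
$$\tau^2|Z_d|\le CS_d,\qquad\text{where }S_d=\rho^{2\beta-5}w^4\xi_d.\tag{2.16}$$
As functions of $w$, both $S_w$ and $S_t$ increase for $w\le\nu^{-1/3}$, where $\rho=1$. Both are monomials on $[\nu^{-1/3},s]$, and at $w=s$ we have $\rho=t=s$. Comparing endpoints gives
$$S_w\le\max(s^{2\beta},\nu^{-5/3}),\qquad S_t\le\max(s^{2\beta},\nu^{-\gamma_0}),\qquad\gamma_0=\frac{11}6-\frac1{4\beta-4}.$$
If $\beta\le5$, then $\gamma\le2\beta/(\beta+1)\le5/3$. If $5<\beta\le9$, then $\gamma_0\ge2\beta/(\beta+1)$, this being equivalent to $2\beta^2-21\beta+25\le0$. If $\beta\ge9$, then $\gamma_0\ge9/5$. Also $t^{2\beta-3}=\rho^{2\beta-5}\xi_t^2$ and $\xi_t\le t$. Consequently
$$S_w\le A\quad(\beta\le5),\qquad\quad w^4t^{2\beta-4}\le S_t\le A\quad(\beta>5).\tag{2.17}$$

(vi) *The plain estimator under Rule C.* By (2.5) and (2.12), its squared bias is at most $C\kappa^4(\tau^2+M^2w^{2\beta})$, and its variance is at most $C\kappa^{-1}(\tau^2+M^2w^{2\beta})$. In view of (2.7), it is enough to confine $x$ to a nonrandom set of measure at most $CA/\tau^2$.

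Results (2.13), (2.16) and (2.17) do this when $\beta\le5$, when $x\in R_d$, and when $d>t$. There remains the case $\beta>5$, $d\le t$, $x\in Z_d$ and $a_d\ge K_2ud^2/2$.

Odd terms cancel in the Taylor expansion of $a_d$, so
$$(2C_1+1)ud^2\le a_d\le2C_1ud^2+d^4\sup_{|y-x|\le d}|f^{(4)}(y)|.$$
By (2.5), $f\le Cud^2$ on $[x-d,x+d]$. Thus $x$ lies within $d$ of the set in Lemma 2.1, with $j=4$ and with $u$ replaced by $u_4=u/d^2=(\nu w^3d^2)^{-1}$.

Put $\rho_4=\min(1,u_4^{1/(\sigma-4)})$. Since $d\le\rho$, we have $s\le\rho\le\rho_4\le1$. By Lemma 2.1 and (2.15), $\tau^2$ times the measure of the set of such $x$ is at most a constant multiple of
$$\rho_4^{2\beta-9}u_4^{-2}\tau^2\xi_d=\rho_4^{2\beta-9}(\nu u_4)^{-9/5}(w/d)^{1/10}\le\rho_4^{2\beta-9}(\nu\rho_4^{\sigma-4})^{-9/5}.$$
The right side is a monomial in $\rho_4$. It equals $s^{2\beta}$ at $\rho_4=s$ and $\nu^{-9/5}$ at $\rho_4=1$, so it is at most $A$.

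(vii) *The corrected estimator under Rule C.* Here $d\le t$ and $|v_2/v_1|\le C\eta/\xi_d$. The right and left sides of (2.11) bound the bias, respectively, by
$$CM_d\,\eta^2d^{\beta-1}/\xi_d\qquad\text{and}\qquad C(\tau+Mw^\beta)\,\eta^2/(\xi_dw).$$
Use the first bound on $Z_d$. Since $M_d(x)^2\le(2d)^{-1}\int_{x-d}^{x+d}M^2$, (2.15) gives $\int_{Z_d}M_d^2\le C\xi_d/d$. Use the second bound on $R_d$, together with (2.13) and $w^2\le\xi_dd$. In both cases the squared bias integrates to at most
$$C\eta^4d^{2\beta-3}/\xi_d\le Ch^{2\beta}.$$

The variance is at most $C(w/\eta)(\tau^2+M^2w^{2\beta})$. By (2.13), (2.16) and (2.17), its integral over $Z_d\cup R_d$ is at most $CwS_d/\eta$. If $\eta=c_1\xi_d$, this is at most $CS_w\le CV^*$. Otherwise it is
$$CwS_d\,(h^{2\beta}\xi_dd^{3-2\beta})^{-1/4},$$
which is proportional to $d^{(4\beta-9)/8}$. It is therefore at most its value at $d=t$, namely $CS_t^{5/4}h^{-\beta/2}\le CV^*$. This accounts for every outcome. □

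## 3. Unrestricted tails in any dimension

As $\alpha\downarrow1$, the critical bandwidth in Remark 2.1 rises to the usual optimal bandwidth. This suggests that without a tail condition, no nonnegative estimator can be undersmoothed to an order higher than two. We now confirm this for the class $\mathscr F$. The upper bound uses a different construction and contains no logarithm.

**THEOREM 3.1.** *Let $p\ge1$, $\beta>2$ and $r=n^{-1/(2\beta+p)}$. For the class $\mathscr F$ and all $0<h\le cr$,*
$$c\{\log(r/h)\}^{-C}\le\frac{V_n(h)}{r^{2\beta}(r/h)^{p\beta/2}}\le C.$$
*Furthermore, for all $k\ge1$ and $m\ge2$,*
$$c(\log2k)^{-C}\le\frac{\mathrm{MISE}(k,m)}{m^{-2\beta/(2\beta+p)}k^{-4/(p+4)}}\le C.$$

REMARK 3.1. A high-order kernel has integrated variance of order at most $r^{2\beta}(r/h)^p$. Nonnegativity replaces the exponent $p$ by $p\beta/2$.

REMARK 3.2. An average of nonnegative estimates from $k$ disjoint blocks can attain the rate $n^{-2\beta/(2\beta+p)}$ over $\mathscr F$ if and only if $k$ stays bounded. Signed kernel estimates attain that rate for every $k$.

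The construction rests on nonnegative kernels that do not overestimate a given pilot function, even where that function is very small. On a cube, let $\|u\|$ be the largest of the supremum norms of $u$, its gradient and its Hessian, the last in operator norm.

**LEMMA 3.1.** *Let $Q=[0,1]^p$ and $0<\varepsilon\le1$. Let $P$ be positive on $Q$, with $\|P\|\le1$. There are a kernel $K\ge0$ on $Q\times Q$ and a function $e$ on $Q$ such that, for all $x\in Q$ and $u\in C^2(Q)$,*
$$\int K(x,y)P(y)\,dy\le P(x),\qquad\Big|\int K(x,y)u(y)\,dy-u(x)\Big|\le e(x)\|u\|,$$
*and*
$$\int e^2\le C\varepsilon^2,\qquad\iint K(x,y)^2P(y)\,dy\,dx\le C\varepsilon^{-p/2}.$$

PROOF. (i) Let $0<v\le1$. We show that for each $x$ outside a set $E(\varepsilon,v)$ of measure at most $v$, there is a probability density $\phi\le C\varepsilon^{-p/2}/\{vP(x)\}$ on $Q$ with
$$\Big|\int(y-x)\phi\Big|\le\varepsilon,\qquad\int|y-x|^2\phi\le\varepsilon,\qquad\int P\phi\le(1+\varepsilon)P(x).\tag{3.1}$$
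We use a net of paraboloids, an idea that goes back to Dudley's approximation of convex bodies [3].

Let $Z$ be an $\varepsilon^{1/2}$-net of the ball of radius $2+6p^{1/2}$ about the origin, with $N\le C\varepsilon^{-p/2}$ points. For $z\in Z$ and $a\in\{1,2,4,\dots\}$, put
$$H_{a,z}(y)=aP(y)+3|y|^2+z\cdot y.$$
Let $E(\varepsilon,v)$ be the set of $x$ such that, for some $(a,z)$,
$$|\{y\in Q:\ H_{a,z}(y)\le H_{a,z}(x)\}|<v/(2aN).$$
For each pair, such $x$ form a set of measure at most $v/(2aN)$. Hence $|E(\varepsilon,v)|\le v$.

Fix $x\notin E(\varepsilon,v)$, and let $\mathscr K$ be the set of probability densities on $Q$ bounded by $2N/\{vP(x)\}$. For $\theta_1,\theta_2\ge0$ and $\xi\in\mathbb R^p$ with $\theta_1+\theta_2+|\xi|\le1$, put
$$q(y)=\theta_1\{P(y)/P(x)-1\}+\theta_2|y-x|^2+\xi\cdot(y-x).$$
There are $\vartheta\in[1,2]$, a power of two $a\in[1,1/P(x)]$, and $\xi'$ with $|\xi'|\le2$, such that
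$$q(y)\le\vartheta\big[a\{P(y)-P(x)\}+2|y-x|^2+\xi'\cdot(y-x)\big].$$
If $\theta_1/P(x)\ge1$, this follows on writing $\theta_1/P(x)=\vartheta a$. Otherwise take $a=\vartheta=1$ and use $P(y)-P(x)\ge\nabla P(x)\cdot(y-x)-\frac12|y-x|^2$.

Choose $z\in Z$ with $|z+6x-\xi'|\le\varepsilon^{1/2}$. The expression in square brackets is then at most
$$H_{a,z}(y)-H_{a,z}(x)-|y-x|^2+\varepsilon^{1/2}|y-x|\le H_{a,z}(y)-H_{a,z}(x)+\varepsilon/4.$$
So the uniform density $\phi$ on $\{H_{a,z}\le H_{a,z}(x)\}$ belongs to $\mathscr K$ and satisfies $\int q\phi\le\varepsilon$.

For a separately continuous bilinear function on a product of compact convex sets, the minimum and maximum may be interchanged [13]. Since $\mathscr K$ is convex and weakly compact in $L^2(Q)$, a single $\phi\in\mathscr K$ satisfies $\int q\phi\le\varepsilon$ for all $(\theta_1,\theta_2,\xi)$. This is (3.1). Choosing the solution of least $L^2$ norm makes $\phi$ measurable in $x$ and $P$.

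(ii) Put $\varepsilon_j=2^{j/4}\varepsilon$ and $E_j=E(\varepsilon_j,2^{-j-1})$, for those $j\ge0$ with $\varepsilon_j\le1$. Let $A_j$ be the set of $x$ for which $j$ is the first index with $x\notin E_j$. Then $|A_j|\le2^{-j}$.

On $A_j$, take $K(x,\cdot)=\phi/(1+\varepsilon_j)$, with $\phi$ from step (i). Taylor's theorem allows $e(x)=C\varepsilon_j$, and
$$\int K^2P\,dy\le P(x)\sup_yK\le C2^j\varepsilon_j^{-p/2}.$$
The remaining points have measure at most $\varepsilon^4$, and there we take $K=0$ and $e=1$. The series $\sum2^{-j}\varepsilon_j^2$ and $\sum\varepsilon_j^{-p/2}$ are geometric, and the lemma follows. □

PROOF OF THEOREM 3.1. The first lower bound follows from Proposition 2.1 with $\kappa=(h/r)^{\beta/2}\{\log(r/h)\}^C$. The second follows from (1.2) and the same proposition, with sample size $m$ and $\kappa=\kappa_0k^{-1/(p+4)}$.

For the upper bounds it suffices to construct, for each $0<\varepsilon\le1$, a nonnegative estimator with
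$$B\le C\varepsilon^2r^{2\beta},\qquad V\le C\varepsilon^{-p/2}r^{2\beta}.\tag{3.2}$$
We then take $\varepsilon=c(h/r)^\beta$ in (1.1), or sample size $m$ and $\varepsilon=k^{-2/(p+4)}$ in (1.2).

Put $s=r/(3p^{1/2})$ and $n_1=\lfloor n/2\rfloor$. Divide the data by $s$, and form two disjoint samples $\{Y_i\}$ and $\{Y_i'\}$ of size $n_1$. Each has intensity $g(y)=n_1s^pf(sy)$.

For a unit lattice cube $Q$, let $Q^*$ be the concentric cube of side three, and take norms over $Q^*$. By Taylor's theorem, $g$ is within $CM_Q$ in norm of a polynomial of degree $\ell$, where $M_Q=n_1s^{p+\beta}\inf_{sQ}M$. Moreover,
$$\sum_Q\Big(M_Q^2+\int_{Q^*}g\Big)\le n_1^2s^{p+2\beta}L^2+3^pn_1\le Cn.\tag{3.3}$$

Let $\Pi$ be the kernel of the orthogonal projection of $L^2(Q)$ onto polynomials of degree $\ell$, and let $N$ be the number of $Y_i$ in $Q$. Define
$$\tilde P=\sum_{Y_i\in Q}\Pi(\cdot,Y_i),\qquad P=\tilde P+\max_Q\max(-\tilde P,0)+N^{1/2},\qquad U=\|P-g\|.$$
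Then $P\ge N^{1/2}$ on $Q$ and $\|P\|\le CN$. Equivalence of norms gives $E\|\tilde P-g\|^2\le C(M_Q^2+\int_Qg)$. Since $g\ge0$, the middle term of $P$ is at most $\|\tilde P-g\|$. Therefore
$$E(U^2+N)\le C\Big(M_Q^2+\int_Qg\Big).\tag{3.4}$$

If $N\ge1$, apply Lemma 3.1 to $P/(CN)$ on $Q$, and set
$$\hat g(x)=\Big\{P(x)-\int_QK(x,y)P(y)\,dy\Big\}+\sum_{Y_i'\in Q}K(x,Y_i'),\qquad x\in Q.$$
Both terms are nonnegative. Given the first sample, the bias is $\int K(g-P)\,dy-(g-P)(x)$, whose square integrates to at most $C\varepsilon^2U^2$. Since $g\le(1+UN^{-1/2})P$ on $Q$, the integrated conditional variance is at most
$$\iint K^2g\le C\varepsilon^{-p/2}N(1+UN^{-1/2})\le C\varepsilon^{-p/2}(N+U^2).$$

If $N=0$, then $P=0$ and $U=\|g\|$. In this case let $\hat g(x)$ be $\varepsilon^{-p/2}$ times the number of $Y_i'$ in the cube of side $\varepsilon^{1/2}$ centred at $x$. Its conditional bias is at most $C\varepsilon U$, and its conditional variance integrates over $Q$ to at most $\varepsilon^{-p/2}\int_{Q^*}g$.

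Take expectations and sum over $Q$, using (3.3) and (3.4). This gives
$$\int(E\hat g-g)^2\le C\varepsilon^2n,\qquad\int\operatorname{var}\hat g\le C\varepsilon^{-p/2}n.$$
Finally put $\hat f(x)=\hat g(x/s)/(n_1s^p)$. Both integrals are multiplied by $(n_1^2s^p)^{-1}\le Cr^{2\beta}/n$, and (3.2) follows. □
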